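\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,esint}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\mk}{MK}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Pt}{\mathcal{P}_2}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Codimension six estimates for measure-valued sections]{Sharp codimension six estimates for minimizing\\ measure-valued sections of flat bundles}
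\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove interior estimates for measure-valued sections of a flat metric fiber bundle that minimize the Dirichlet energy of the quadratic Monge--Kantorovich metric. The base is a Riemannian manifold, the fiber is any complete, separable metric space, and no constant depends on the fiber. Harmonic maps into Wasserstein space, in the sense of Brenier and Lavenant, are a special case. In every dimension, the set where the normalized energy at scale $r$ exceeds a given level has volume $O(r^6)$, with polynomial dependence on the level, and the length of the gradient lies in $W^{1,2}_{\mathrm{loc}}\cap L^4_{\mathrm{loc}}$. If the base has dimension at most eight, the gradient is locally in weak $L^6$. In dimensions six and higher, an example with spherical fiber shows that neither exponent six can be increased. Over Euclidean domains of dimension three, four and five, we also find the exact supremum of the H\"older exponents valid for all fibers.
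\end{abstract}
\maketitle

\section{Introduction}
Let $(Y,\mathrm d_Y)$ be a complete, separable metric space, and write $\Pt(Y)$ for the Borel probability measures on $Y$ with finite second moment. This is again a complete, separable metric space under the \emph{Monge--Kantorovich metric}
\[
\mk(\mu,\nu)\coloneqq\inf_{\gamma}\|\mathrm d_Y\|_{L^2(\gamma)},
\]
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$ (see \cite[Chapter 6]{V}).

Kitagawa and Takatsu \cite{KT} consider measures $\m=\m^\bullet\otimes\sigma$ on a metric fiber bundle $\pi\colon E\to\Omega$ with fiber $Y$ that project to a fixed measure $\sigma$ on the base. Their disintegrated metric $\mathcal{MK}^\sigma_{2,q}$ is the $L^q(\sigma)$ norm of the distance between the conditional measures $\m^x$. One can regard this as the $L^q$ theory of \emph{measure-valued sections} $x\mapsto\m^x$. In this paper we pass to the Sobolev theory, and ask how regular a section of least Dirichlet energy must be.

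From now on $\Omega$ is a smooth Riemannian manifold of dimension $n\geq2$ without boundary, and $\sigma$ is its volume measure, which we do not normalize. We assume that the bundle is \emph{flat}, meaning that its transition maps, which take values in the isometry group of $Y$, are locally constant. In a local trivialization, a section is a Borel map $\mu\colon O\to\Pt(Y)$ on an open set $O\subset\Omega$. By flatness, the following notions are independent of the trivialization.

\begin{definition}\label{def:energy}
A locally integrable field $g$ of nonnegative quadratic forms on $O$ is an \emph{upper metric} for $\mu$ if every $1$-Lipschitz function $f\colon\Pt(Y)\to\R$ satisfies
\[
f\circ\mu\in W^{1,2}_{\mathrm{loc}}(O),\qquad d(f\circ\mu)\otimes d(f\circ\mu)\leq g\quad\text{a.e.}
\]
A section $\m$ has \emph{locally finite energy} if it has an upper metric. We then let $|D\m|^2$ be the essential infimum of the functions $\tr g$ over all upper metrics, and put
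\[
\Dir(\m;O)\coloneqq\int_O|D\m|^2d\sigma,\qquad \Theta(x,r)\coloneqq r^{2-n}\Dir(\m;B_r(x)).
\]
Such a section is \emph{minimizing} if $\Dir(\m;O)\leq\Dir(\mathfrak n;O)$ whenever $O\Subset\Omega$ is open and $\mathfrak n$ is a section of locally finite energy that agrees with $\m$ outside a compact subset of $O$.
\end{definition}

The underlying Sobolev class is that of Ambrosio \cite{Am} and Reshetnyak \cite{R}. For a Euclidean base and a compact convex fiber $Y\subset\R^d$, the functional $\Dir$ is twice the energy of Brenier \cite{B} and Lavenant \cite{L1}, see Remark~\ref{rem:BL}.

Set
\[
N_n\coloneqq3\quad\text{if }n\leq8,\qquad N_n\coloneqq\frac{n+6}{4}\quad\text{if }n\geq9.
\]
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $K$ be a compact subset of an open set $\Omega'\Subset\Omega$. There are $C,r_0>0$, depending only on $\Omega$, $\Omega'$ and $K$, such that \textup{(1)--(3)} below hold for every minimizing section $\m$ of every flat bundle over $\Omega$ with complete, separable fiber. Here $\En\coloneqq\Dir(\m;\Omega')$.
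\begin{enumerate}
\item\label{it:volume} For all $\theta>0$ and $0<r<r_0$,
\[
\sigma(\{x\in K\mid\Theta(x,r)>\theta\})\leq C\left(\frac{\En}{\theta}\right)^{N_n}r^6.
\]
\item\label{it:weak} If $n\leq8$, then for all $t>0$,
\[
\sigma(\{x\in K\mid |D\m|(x)>t\})\leq C\En^3t^{-6}.
\]
\item\label{it:sobolev} We have $|D\m|\in W^{1,2}_{\mathrm{loc}}(\Omega)$ and $\int_K\bigl|\nabla|D\m|\bigr|^2d\sigma\leq C\En$. If $n\geq9$ and $q<4+8/(n-2)$, then $\bigl\||D\m|\bigr\|_{L^q(K)}\leq C_q\En^{1/2}$, where $C_q$ also depends on $q$.
\item\label{it:sharp} For $n\geq6$, the section $(x',x'')\mapsto\delta_{x'/|x'|}$ of the trivial bundle over $\R^6\times\R^{n-6}$ with fiber $\Sp^5$ is minimizing, and $|D\m|=\sqrt5/|x'|$. Hence the power of $r$ in \eqref{it:volume} cannot be increased, and $|D\m|$ need not belong to $L^6_{\mathrm{loc}}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Consider trivial bundles over Euclidean domains, and suppose $6\leq n\leq8$. By parts \eqref{it:weak} and \eqref{it:sharp} and inequality \eqref{eq:lines} below, the local bound $\mathcal{MK}^\sigma_{2,q}(\m^{\bullet+h}\otimes\sigma,\m)=O(|h|)$ holds for all minimizing sections exactly when $q<6$.
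\end{remark}

Part \eqref{it:volume} controls the singularities. The density $\Theta(x)\coloneqq\lim_{r\to0}\Theta(x,r)$ exists at every point by Lemma~\ref{lem:basic}.

\begin{corollary}\label{cor:sing}
In the setting of Theorem~\ref{thm:main}, let $n\geq6$. Then for every $\theta>0$,
\[
\mathcal H^{n-6}(\{x\in K\mid\Theta(x)\geq\theta\})\leq C(\En/\theta)^{N_n}.
\]
Moreover, for every $x$ outside a set of Hausdorff dimension at most $n-6$, there are $\alpha>0$ and $\nu\in\Pt(Y)$ such that, in a local trivialization, $\fint_{B_r(x)}\mk(\mu,\nu)^2d\sigma=O(r^{2\alpha})$ as $r\to0$.
\end{corollary}

When $n\leq5$, part \eqref{it:weak} and Morrey's theorem give H\"older continuity with exponent $1-n/6$. Over a Euclidean base we can find the best exponent. Define
\[
\alpha_3\coloneqq\sqrt{\frac{5+4\sqrt2}{7}}-\frac12\approx0.734,\qquad
\alpha_4\coloneqq\sqrt{1+\frac2{\sqrt3}}-1\approx0.468,\qquad
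\alpha_5\coloneqq\sqrt3-\frac32\approx0.232.
\]

\begin{theorem}\label{thm:holder}
Let $n\in\{3,4,5\}$.
\begin{enumerate}
\item\label{it:holder} If $\Omega\subset\R^n$ is open and $Y$ is complete and separable, then every minimizing map $\Omega\to\Pt(Y)$ has a representative that is locally $\alpha$-H\"older for all $\alpha<\alpha_n$.
\item\label{it:cone} There are a cone $Y$ over a round sphere and a minimizing map $\R^n\to\Pt(Y)$ that is not locally $\alpha$-H\"older for any $\alpha>\alpha_n$.
\end{enumerate}
\end{theorem}

We do not know whether Theorem~\ref{thm:main}~\eqref{it:weak} holds for $n\geq9$, or whether Theorem~\ref{thm:holder}~\eqref{it:holder} holds for $\alpha=\alpha_n$. Our examples have curved fibers, so sharpness always refers to the class of all fibers. In particular, we do not decide whether minimizing maps into $\Pt(\R^d)$ are continuous when $n\geq6$.

\subsection*{Motivation and literature}
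Brenier \cite{B} introduced measure-valued harmonic functions as a version of optimal transport with several time variables. Lavenant \cite{L1} developed their Sobolev theory, identified the energy with that of Korevaar and Schoen, and proved existence and a maximum principle. He analyzed the minimizers further when the fiber is an interval, and within families of elliptically contoured distributions. See \cite{L2,KLV} for later work on variational problems of this kind. We know of no published gradient estimate for general minimizers, even for Euclidean fibers.

The standard regularity theories do not supply one. The Lipschitz estimate of \cite{KS} requires nonpositive curvature, which fails for $\Pt(\R^2)$. The H\"older estimate of \cite{LW} concerns two-dimensional domains. The estimates for Almgren's $Q$-valued functions \cite{DS} degenerate as $Q\to\infty$.

The closest analogues of Theorem~\ref{thm:main} concern minimizing maps into a closed Riemannian manifold. Their singular set has codimension at least three \cite{SU}. Following \cite{CN}, Naber and Valtorta \cite{NV} proved that its $r$-neighborhood has volume $O(r^3)$ and that the gradient is in weak $L^3$. Larger codimensions are known for special targets, see \cite{Li} for spheres. These results rely on an $\eps$-regularity theorem and have constants depending on the target. No $\eps$-regularity theorem can hold uniformly in our setting, as one sees by shrinking the sphere in part \eqref{it:sharp}. Nevertheless, allowing measure-valued competitors raises the exponent from three to six, and makes the estimates independent of the target.

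The proof has two steps. In the first, we average a minimizer over small random displacements of the base point. The law of the displacement is unchanged when the underlying random vector is rotated, so each directional derivative can be estimated using a different field of rotations. This gives a stability inequality which is \emph{linear} in the upper metric and in which the fiber no longer appears. The gain comes from the absence of a Lagrangian representation for measure-valued maps, a phenomenon found in \cite[Section 5]{L1} and studied in \cite{L2,WZZ}. In the second step, we test this inequality with a concave power of a Riesz potential of the set to be estimated.

Deducing regularity from a well-chosen test function in a stability inequality is a classical method \cite{SSY,CFRS}, and powers of Riesz potentials are standard in capacity estimates \cite{AH}. Our examples are verified through the dual problem of \cite{B,L1}. The role of Hardy's inequality in them parallels the case of the equator map \cite{JK}.

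Section~\ref{sec:prelim} derives the first and second variation formulas, and Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Corollary~\ref{cor:sing} and Theorem~\ref{thm:holder} are proved in Section~\ref{sec:further}.

\section{Preliminary results}\label{sec:prelim}
All of our estimates are local, and a flat bundle over a ball has a flat trivialization. After rescaling $\Omega$ and covering $K$ by finitely many balls, it suffices to consider a map $\mu\colon B_4\to\Pt(Y)$, where $B_R\coloneqq B_R(o)$, and to prove the estimates on $B_1$ with $\En=\Dir(\mu;B_4)$. We may assume that the metric is smoothly close to the Euclidean one on a much larger ball. Then balls of radius $r\leq1$ centered in $B_3$ have volume comparable to $r^n$ and satisfy the Poincar\'e inequality. Also, the distance $d$ from any point of $B_4$ satisfies
\begin{equation}\label{eq:hess}
\nabla^2(d^2/2)=I+O(d^2)\quad\text{on }B_4.
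\end{equation}

The constants $c,C>0$ depend only on the geometry of the base and on the fixed exponents. We identify quadratic forms with symmetric endomorphisms, write $\langle\cdot,\cdot\rangle$ for the induced inner products, and let $(\be_i)$ be an orthonormal frame. Integrals over the base are taken with respect to $\sigma$.

\begin{lemma}\label{lem:lines}
Let $\mu$ be a Borel map into $\Pt(Y)$ on a convex coordinate domain $O\subset\R^n$.
\begin{enumerate}
\item If $g$ is an upper metric for $\mu$, then for every $\xi\in\R^n$,
\begin{equation}\label{eq:lines}
\mk(\mu_{x+\xi},\mu_x)^2\leq\int_0^1g_{x+t\xi}(\xi,\xi)\,dt\quad\text{for a.e. }x\in O\cap(O-\xi).
\end{equation}
Conversely, a locally integrable $g\geq0$ satisfying \eqref{eq:lines} for all $\xi\in\mathbb Q^n$ is an upper metric.
\item If $\mu$ has an upper metric, then it has one with $\tr g=|D\mu|^2$ a.e.
\end{enumerate}
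\end{lemma}
\begin{proof}
Let $f_j$ be the distance functions from a countable dense subset of $\Pt(Y)$. Then $\mk(\mu_x,\mu_y)=\sup_j|f_j(\mu_x)-f_j(\mu_y)|$, so \eqref{eq:lines} follows from the same inequality for the Sobolev functions $f_j\circ\mu$.

For the converse, let $f$ be bounded and $1$-Lipschitz. The squared difference quotients of $f\circ\mu$ with step $\xi/k$ are dominated by functions converging to $g(\xi,\xi)$ in $L^1_{\mathrm{loc}}$ as $k\to\infty$. Thus $f\circ\mu\in W^{1,2}_{\mathrm{loc}}$, and almost everywhere $|\partial_\xi(f\circ\mu)|^2\leq g(\xi,\xi)$ for all rational, hence all, $\xi$. Truncation and the Poincar\'e inequality handle unbounded $f$.

Upper metrics can be patched together along measurable sets. Hence there is a sequence of them whose traces decrease to $|D\mu|^2$ a.e. This sequence is dominated, so a subsequence converges weakly in $L^1_{\mathrm{loc}}$, and the limit is the required upper metric.
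\end{proof}

\begin{remark}\label{rem:BL}
Suppose the base is Euclidean and $Y\subset\R^d$ is compact and convex. In \cite{B,L1}, the energy is the infimum of $\frac12\sum_i\iint|v^i|^2d\mu_xdx$ over the solutions of $\partial_{x_i}\mu+\dv_y(v^i\mu)=0$, $1\leq i\leq n$. Apply \cite[Theorem 8.3.1]{AGS} on almost every line. In one direction, it shows that $g_{ij}=\int\langle v^i,v^j\rangle d\mu_x$ satisfies \eqref{eq:lines}. In the other, together with the Riesz representation theorem, it turns an upper metric $g$ into solutions with $\iint|v^i|^2d\mu_xdx\leq\int g_{ii}$. So that energy equals $\frac12\Dir$, and its minimizers with prescribed boundary values are minimizing in our sense.
\end{remark}

\begin{remark}\label{rem:product}
If $\mu$ is minimizing on $O$, then $(x,x')\mapsto\mu_x$ is minimizing on $O\times\R^k$ and has the same energy density. Indeed, $g\oplus0$ is an upper metric for the extension whenever $g$ is one for $\mu$. On the other hand, by Lemma~\ref{lem:lines} and Fubini's theorem, an upper metric for any map on the product restricts to an upper metric on almost every slice $O\times\{x'\}$, and restriction does not increase the trace.
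\end{remark}

From now on $\mu$ is minimizing, $e\coloneqq|D\mu|^2$, and $g$ is an upper metric with $\tr g=e$. Derivatives of $g$ and $e$ are understood in the sense of distributions. The next proposition is the only place where minimality enters our estimates.

\begin{proposition}\label{prop:var}
For every smooth, compactly supported vector field $X$ on $B_4$,
\begin{equation}\label{eq:first}
\int e\dv X=2\int\langle g,\nabla X\rangle,\qquad\text{that is,}\quad\dv g=\tfrac12\nabla e.
\end{equation}
Let $S$ be a smooth, compactly supported field of endomorphisms, and let $A$ be a smooth one-form with values in the skew-symmetric endomorphisms. Put $M_\xi\coloneqq\nabla_\xi S+SA_\xi$ and $M_i\coloneqq M_{\be_i}$. Then, with $\mathsf R$ the curvature tensor of the base,
\begin{equation}\label{eq:second}
\int\Bigl(\sum_i\langle g,M_iM_i^T\rangle+2\sum_{i,j,k}\nabla_kg_{ij}(M_iS^T)_{jk}+\frac12\langle\nabla^2e,SS^T\rangle\Bigr)\geq\int\sum_{i,l}g(\mathsf R(\be_i,S\be_l)S\be_l,\be_i).
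\end{equation}
\end{proposition}
\begin{proof}
If $\Psi$ is a diffeomorphism, then $\Psi^*g$ is an upper metric for $\mu\circ\Psi$. Taking for $\Psi$ the flow of $X$, changing variables, and differentiating at time zero gives \eqref{eq:first}.

For \eqref{eq:second}, let $\fint dZ$ denote the average over the sphere $\{|Z|^2=n\}\subset T_x\Omega$. Thus $Z$ has mean zero and covariance $I$. For small $\eps$ define
\[
\mu^\eps_x\coloneqq\fint\mu_{\exp_x(\eps SZ)}\,dZ.
\]
This belongs to $\Pt(Y)$ for a.e. $x$, since the second moment of $\mu_x$ is locally integrable, and it equals $\mu_x$ outside the support of $S$. Consider the Jacobi field along $t\mapsto\exp_x(t\eps SZ)$ with initial value $\xi$ and initial derivative $\eps M_\xi Z$. Its value $J^\eps_Z\xi$ at time one is linear in $\xi$, so
\[
g^\eps_x(\xi,\xi)\coloneqq\fint g_{\exp_x(\eps SZ)}(J^\eps_Z\xi,J^\eps_Z\xi)\,dZ
\]
is a locally integrable field of quadratic forms.

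\smallskip\noindent
\textbf{Claim.} For all small $\eps$, the field $g^\eps$ is an upper metric for $\mu^\eps$.

\noindent\emph{Proof of Claim.}
Work in normal coordinates on $B_4$ and fix a constant unit vector $\xi$. Start from a fixed orthonormal frame on the hyperplane $\xi^\perp$, and solve $\nabla_\xi Q=A_\xi Q$ along the lines parallel to $\xi$. Since $A_\xi$ is skew-symmetric, we obtain smooth isometries $Q(x)\colon\R^n\to T_x\Omega$. They are bounded in $C^1$ on the support of $S$, uniformly in $\xi$. Therefore, for $|\eps|$ below a threshold independent of $\xi$, the maps
\[
\Psi^z(x)\coloneqq\exp_x(\eps S(x)Q(x)z),\qquad|z|^2=n,
\]
are diffeomorphisms of $B_4$. They satisfy $\partial_\xi\Psi^z=J^\eps_{Qz}\xi$, and $\mu^\eps=\fint\mu\circ\Psi^z\,dz$ by rotation invariance.

Apply \eqref{eq:lines}, for a multiple of $\xi$, to $\mu\circ\Psi^z$ and $(\Psi^z)^*g$, and average in $z$. Since $\mk^2$ is jointly convex under mixtures \cite[Theorem 4.8]{V}, the pair $(\mu^\eps,g^\eps)$ satisfies \eqref{eq:lines} for that multiple of $\xi$. Neither $\mu^\eps$ nor $g^\eps$ depends on $\xi$, so Lemma~\ref{lem:lines} proves the claim.\hfill$\diamondsuit$

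\smallskip
Minimality now gives $\int(\tr g^\eps-\tr g)\geq0$. After a change of variables, this integral has the form $\int\langle T_\eps,g\rangle$. Here $T_\eps$ is independent of $g$, is smooth in $(\eps,x)$, has support in a fixed compact set, is even in $\eps$, and vanishes for $\eps=0$. Thus the coefficient of $\eps^2$ in the integral is nonnegative, and to identify this coefficient as a functional of $g$ we may take $g$ smooth. In a parallel frame along the geodesic,
\begin{align*}
J^\eps_Z\xi&=\xi+\eps M_\xi Z-\tfrac{\eps^2}2\mathsf R(\xi,SZ)SZ+O(\eps^3),\\
g_{\exp_x(\eps SZ)}&=g+\eps\nabla_{SZ}g+\tfrac{\eps^2}2\nabla^2_{SZ,SZ}g+O(\eps^3).
\end{align*}
Multiplying out, averaging in $Z$, and summing over $\xi=\be_i$ yields \eqref{eq:second}.
\end{proof}

Theorem~\ref{thm:main} uses only the case where $S$ is a multiple of the identity.

\begin{lemma}\label{lem:basic}
For every $\phi\in C_c^\infty(B_4)$ and every smooth vector field $V$,
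\begin{equation}\label{eq:stab}
\int e\dv(\phi^2V)\leq\int e|\nabla\phi|^2+\int\phi^2\bigl(e|V|^2+(n-2)g(V,V)\bigr)+C\int\phi^2e.
\end{equation}
Moreover $\sqrt e\in W^{1,2}_{\mathrm{loc}}$, and if $\phi=1$ on an open set $O$, then
\begin{equation}\label{eq:cacc}
\int_O|\nabla\sqrt e|^2\leq C\int e\,(|\nabla\phi|^2+\phi^2).
\end{equation}
Finally, $r\mapsto\exp(Cr)\Theta(x,r)$ is nondecreasing on $(0,1]$ for each $x\in B_3$, and so
\begin{equation}\label{eq:morrey}
\int_{B_r(x)}e\leq C\En r^{n-2}.
\end{equation}
\end{lemma}
\begin{proof}
Take $S=\phi I$ and $A_\xi=\xi\otimes V-V\otimes\xi$ in \eqref{eq:second}. Then
\[
\sum_iM_iM_i^T=|\nabla\phi|^2I+\phi^2\bigl(|V|^2I+(n-2)V\otimes V\bigr).
\]
By \eqref{eq:first}, the second term in \eqref{eq:second} equals
\[
2\phi\langle\dv g,\nabla\phi\rangle+2\phi^2\langle V,\nabla e-\dv g\rangle=\phi\langle\nabla e,\nabla\phi\rangle+\phi^2\langle V,\nabla e\rangle.
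\]
The third term is $\frac12\phi^2\Delta e$, which cancels $\phi\langle\nabla e,\nabla\phi\rangle$ upon integration. The curvature term is bounded by $C\phi^2e$ in absolute value. This proves \eqref{eq:stab}.

Now let $V$ be supported in $O$. Using $g(V,V)\leq e|V|^2$ and optimizing \eqref{eq:stab} over multiples of $V$, we get
\[
\Bigl(\int e\dv V\Bigr)^2\leq C\int e|V|^2\cdot\int e\,(|\nabla\phi|^2+\phi^2).
\]
By the Riesz representation theorem, $\nabla e=2\sqrt e\,h$ on $O$ for a vector field $h$ with $\int_O|h|^2$ bounded by the right side of \eqref{eq:cacc}. Hence $|\nabla\sqrt{e+\eps}|\leq|h|$, and \eqref{eq:cacc} follows as $\eps\to0$.

For the last statement, let $d$ be the distance from $x$, and take $X$ in \eqref{eq:first} to be $d\nabla d$ times a decreasing approximation of the indicator of $B_r(x)$. By \eqref{eq:hess} and $g\geq0$, for a.e. $r$ we obtain $r\int_{\partial B_r(x)}e\geq(n-2-Cr^2)\int_{B_r(x)}e$. This integrates to the asserted monotonicity.
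\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
By Remark~\ref{rem:product}, we may assume $n\geq6$ when proving parts \eqref{it:volume}--\eqref{it:sobolev}. For a real parameter $N>2$, put
\[
s\coloneqq1-\frac1N,\qquad b\coloneqq\frac{2(N-2)}{N-1}\in(0,2),\qquad m\coloneqq n-2-b.
\]
These are chosen so that
\begin{equation}\label{eq:sm}
sm=n-4-\frac{n-6}N\leq n-4.
\end{equation}
Call $N$ \emph{admissible} if
\begin{equation}\label{eq:adm}
n-2<4(N-2)\Bigl(1+\frac2{sm}\Bigr).
\end{equation}
Clearly $N=(n+6)/4$ is admissible. For $N=3$, condition \eqref{eq:adm} reads $(n-2)(n-3)<4n$, which holds for $n=6,7,8$. By continuity, in these three dimensions some $N\in(2,3)$ is admissible.

\subsection{An estimate on unions of balls}
The following proposition is the main step. It requires no relation between the positions or the sizes of the balls.

\begin{proposition}\label{prop:balls}
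Let $n\geq6$ and let $N$ be admissible. For any finite family of balls $B_{r_i}(x_i)$ with $x_i\in B_1$ and $r_i\leq1$,
\[
\int_{\bigcup_iB_{r_i}(x_i)}|\nabla\sqrt e|^2\leq C\En\Bigl(\sum_ir_i^m\Bigr)^s.
\]
\end{proposition}
\begin{proof}
Let $\Lambda\coloneqq(\sum_ir_i^m)^{-1}$. If $\Lambda\leq3$, the statement follows from \eqref{eq:cacc} with $O=B_2$. So assume $\Lambda>3$. Let $d_i$ be the distance from $x_i$, and define
\[
c_i\coloneqq\Lambda r_i^m,\qquad U\coloneqq\sum_ic_id_i^{-m},\qquad w\coloneqq\log U.
\]
Then $\sum_ic_i=1$, and $U\geq\Lambda$ on the union of the balls. Outside $B_2$ we have $U\leq1$ and $|\nabla w|\leq m$. Since $m<n-2$, the bound \eqref{eq:morrey} gives $\int_{B_3}d_i^{-m}e\leq C\En$, and therefore
\begin{equation}\label{eq:lower}
\int_{B_3}U^se\leq\int_{B_3}(1+U)e\leq C\En.
\end{equation}

\smallskip\noindent
\textbf{Claim 1.} Away from the points $x_i$,
\begin{equation}\label{eq:w}
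b\nabla^2w-(\Delta w)I\geq|\nabla w|^2I+\frac{2b}m\nabla w\otimes\nabla w-CI.
\end{equation}
\emph{Proof of Claim $1$.}
Put $T\coloneqq m\sum_ic_id_i^{-m-2}\nabla d_i\otimes\nabla d_i$. By \eqref{eq:hess},
\[
\nabla^2U=(m+2)T-(\tr T)I+O(U),\qquad\Delta U=-b\tr T+O(U).
\]
The Cauchy--Schwarz inequality gives $\nabla U\otimes\nabla U\leq mUT$. Hence
\[
b\nabla^2U-(\Delta U)I\geq b\Bigl(1+\frac2m\Bigr)\frac{\nabla U\otimes\nabla U}U-CUI.
\]
Divide by $U$ and substitute $\nabla^2U/U=\nabla^2w+\nabla w\otimes\nabla w$.\hfill$\diamondsuit$

\smallskip\noindent
\textbf{Claim 2.} We have
\begin{equation}\label{eq:level}
\int_{\{w\geq\log\Lambda-1\}}e|\nabla w|^2\leq C\En\Lambda^{-s}.
\end{equation}
\emph{Proof of Claim $2$.}
Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,-2]$ and $\chi=1$ on $[-1,\infty)$. For a small $\delta>0$, to be chosen in terms of $n$ and $N$ only, let
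\[
a(t)\coloneqq s-\delta\chi(t-\log\Lambda).
\]
Let $F$ solve $F'=aF$, with $F(t)=\exp(st)$ for $t\leq\log\Lambda-2$. Then $F(w)\leq U^s$ everywhere, and $F(w)\geq c\Lambda^s$ where $w\geq\log\Lambda-1$. Below, $a$, $F$ and their derivatives are evaluated at $w$.

Let $\zeta$ be a cutoff function, compactly supported in $B_3\setminus\{x_i\}_i$. We use \eqref{eq:stab} with
\[
\phi\coloneqq\zeta\sqrt F,\qquad V\coloneqq-\frac a2\nabla w.
\]
Thus $X\coloneqq\phi^2V=-\zeta^2G\nabla w$, where $G\coloneqq aF/2$. Since $(N-1)(1-b/2)=1$, identity \eqref{eq:first} gives
\[
-\int e\dv X=(N-1)\int\bigl(b\langle g,\nabla X\rangle-e\dv X\bigr).
\]
By \eqref{eq:w} and $g\geq0$, the last integrand is at most
\[
\zeta^2\Bigl((G'-G)e|\nabla w|^2-b\Bigl(G'+\frac{2G}m\Bigr)g(\nabla w,\nabla w)\Bigr)+CFe\,(\zeta^2+|\nabla\zeta||\nabla w|).
\]
Insert this into \eqref{eq:stab}, and use $G'=(a^2+a')F/2$ and $(N-1)b=2(N-2)$. The result is
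\begin{equation}\label{eq:key}
\int\zeta^2F\bigl(\kappa_1e|\nabla w|^2+\kappa_2g(\nabla w,\nabla w)\bigr)\leq C\int Fe\,\bigl(\zeta^2+|\nabla\zeta|^2+|\nabla\zeta||\nabla w|\bigr),
\end{equation}
where
\begin{align*}
\kappa_1&=\frac{N-1}2(a-a^2-a')-\frac{a^2}2=\frac N2a(s-a)-\frac{N-1}2a',\\
\kappa_2&=(N-2)\Bigl(a^2+a'+\frac{2a}m\Bigr)-\frac{n-2}4a^2.
\end{align*}
For $\delta=0$, the inequality $\kappa_2>0$ is exactly \eqref{eq:adm}. So we can fix $\delta\in(0,s)$ such that $\kappa_2\geq0$ everywhere. As $a\leq s$ and $a'\leq0$, we also have $\kappa_1\geq0$, and $\kappa_1=N\delta(s-\delta)/2$ on $\{w\geq\log\Lambda-1\}$. This set is a compact subset of $B_2$, because $\Lambda>3$.

It remains to remove the cutoff near the poles. Choose $\zeta$ to vanish on each $B_\eps(x_i)$, to equal one on $B_2\setminus\bigcup_iB_{2\eps}(x_i)$, and to be a fixed cutoff outside $B_2$, with $|\nabla\zeta|\leq C/\eps$. On the annuli $B_{2\eps}(x_i)\setminus B_\eps(x_i)$ we have $F=O(\eps^{-(s-\delta)m})$ and $|\nabla w|=O(1/\eps)$ as $\eps\to0$, for the given family of balls. By \eqref{eq:morrey}, these annuli contribute $O(\eps^{n-4-(s-\delta)m})$ to the right side of \eqref{eq:key}. This tends to zero by \eqref{eq:sm}. The remainder of the right side is at most $C\En$, by \eqref{eq:lower} and the bounds on $U$ and $\nabla w$ outside $B_2$. Letting $\eps\to0$ proves \eqref{eq:level}.\hfill$\diamondsuit$

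\smallskip
Finally, the function $\phi=\chi(w-\log\Lambda-1)$ is smooth, equals one on the union of the balls, and is supported in $\{w\geq\log\Lambda-1\}$. It satisfies $\phi^2\leq C\Lambda^{-s}U^s$. The proposition follows from \eqref{eq:cacc}, \eqref{eq:lower} and \eqref{eq:level}.
\end{proof}

\subsection{Summation over scales}
\begin{proof}[Proof of Theorem~\ref{thm:main}~\eqref{it:volume}--\eqref{it:sobolev}]
The $W^{1,2}$ estimate is \eqref{eq:cacc}. For the rest, we may rescale $\mathrm d_Y$ so that $\En=1$. For $x\in B_1$, $j\geq0$ and $\rho_j\coloneqq2^{-j}$, set
\[
E_j(x)\coloneqq\Bigl(\fint_{B_{\rho_j}(x)}e\Bigr)^{1/2},\qquad D_j(x)\coloneqq\rho_j\Bigl(\fint_{B_{\rho_j}(x)}|\nabla\sqrt e|^2\Bigr)^{1/2}.
\]
The Poincar\'e inequality for $\sqrt e$ and the bound \eqref{eq:morrey} give
\begin{equation}\label{eq:tele}
E_{j+1}\leq E_j+CD_j,\qquad E_j\leq C_12^j.
\end{equation}
Also, $E_j\to\sqrt e$ a.e., and $\Theta(x,r)\leq Cr^2E_j(x)^2$ for $\rho_{j+1}<r\leq\rho_j$.

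Let $N$ be admissible and $t>0$. Take a maximal disjoint family of balls of radius $\rho_j$ centered in $\{D_j>t\}$, and let $k$ be their number. Proposition~\ref{prop:balls} gives $kt^2\rho_j^{n-2}\leq C(k\rho_j^m)^s$. By \eqref{eq:sm}, this is the same as
\[
k\rho_j^n\leq Ct^{-2N}\rho_j^{6-2N}.
\]
The doubled balls cover $\{D_j>t\}$, so
\begin{equation}\label{eq:Dj}
\|D_j\|_{L^{2N,\infty}(B_1)}\leq C\rho_j^{3/N-1}.
\end{equation}
Since $2N>1$, the weak $L^{2N}$ quasinorm is equivalent to a norm, and \eqref{eq:Dj} may be summed over $j$.

\smallskip\noindent
\textbf{(The case $n\leq8$):}
Choose an admissible $N<3$ and put $E^*\coloneqq\sup_jE_j$. Given $t\geq2C_1$, let $J\geq0$ satisfy $2C_12^J\leq t<4C_12^J$. By \eqref{eq:tele}, we have $E^*\leq t/2+C\sum_{j\geq J}D_j$. Hence \eqref{eq:Dj} yields
\[
\sigma(\{E^*>t\})\leq Ct^{-2N}\rho_J^{6-2N}\leq Ct^{-6}.
\]
The same bound is trivial for $t<2C_1$. As $\sqrt e\leq E^*$ a.e. and $\Theta(\cdot,r)\leq Cr^2(E^*)^2$, we obtain both \eqref{it:weak} and \eqref{it:volume}.

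\smallskip\noindent
\textbf{(The case $n\geq9$):}
Take $N=N_n>3$. Summing \eqref{eq:Dj} over $j<J$ gives $\|E_J\|_{L^{2N,\infty}(B_1)}\leq C\rho_J^{3/N-1}$. So for $\rho_{J+1}<r\leq\rho_J$,
\[
\sigma(\{x\in B_1\mid\Theta(x,r)>\theta\})\leq C(r^2/\theta)^Nr^{6-2N}=C\theta^{-N}r^6,
\]
which is \eqref{it:volume}. Next, Fubini's theorem and \eqref{eq:cacc} give $\|D_j\|_{L^2(B_1)}\leq C\rho_j$. Interpolating with \eqref{eq:Dj}, for $0<\vartheta<1$ we get
\[
\|D_j\|_{L^q(B_1)}\leq C\rho_j^{\vartheta-(1-\vartheta)(1-3/N)},\qquad\frac1q=\frac\vartheta2+\frac{1-\vartheta}{2N}.
\]
The exponent of $\rho_j$ is positive exactly when $q<4+2/(N-2)=4+8/(n-2)$. Since $\sqrt e\leq C+C\sum_jD_j$ a.e., this completes the proof of \eqref{it:sobolev}.
\end{proof}

\subsection{Sharpness}
All our examples are verified by the same calibration argument. In this subsection $n\geq3$, and $Y$ is either a round sphere or a cone over one, with vertex $y_0$. For a sphere, $y_0$ is an arbitrary point. Write $x=(x',x'')\in\R^k\times\R^{n-k}$ with $3\leq k\leq n$, and put $r\coloneqq|x'|$ and $\omega\coloneqq x'/r$.

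We consider locally Lipschitz maps $\varphi\colon\{r>0\}\times Y\to\R^n$ that are smooth in $x$, and jointly smooth away from the vertex. Writing $R\coloneqq\mathrm d_Y(y,y_0)$, we require that $|\varphi|\leq C(1+R^2)/r$ for bounded $x$. We also require that $|\nabla_x\varphi|+|\nabla_y\varphi|^2\leq C(1+R^2)$ for $x$ in compact subsets of $\{r>0\}$. Set
\[
H\coloneqq\dv_x\varphi+\frac12\sum_i|\nabla_y\varphi_i|^2,
\]
with the convention that $\nabla_y\varphi=0$ at the vertex of a cone.

\begin{lemma}\label{lem:calib}
Let $u\colon\{r>0\}\to Y$ be smooth, avoid the vertex, be bounded on bounded sets, and satisfy $|Du|\in L^2_{\mathrm{loc}}(\R^n)$. Suppose that some $\varphi$ as above satisfies
\[
\nabla_y\varphi_i(x,u(x))=\partial_iu(x),\qquad H(x,y)\leq H(x,u(x))
\]
for all $i$, $x$ and $y$. Then $x\mapsto\delta_{u(x)}$ is minimizing on $\R^n$, with energy density $|Du|^2$.
\end{lemma}
\begin{proof}
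The plane $\{r=0\}$ is removable for bounded Sobolev functions, so the pullback by $u$ of the metric of $Y$ is an upper metric for $\delta_u$.

Let $\nu$ agree with $\delta_u$ outside a compact set, let $g$ be an upper metric for $\nu$, and put $W(x)\coloneqq\int\varphi(x,\cdot)d\nu_x$. On almost every line in the $i$th coordinate direction, $\nu$ agrees a.e. with an absolutely continuous curve of squared speed at most $g_{ii}$. By Lisini's theorem \cite{Lis}, on each compact interval this curve gives the time marginals of a random absolutely continuous path in $Y$, whose mean squared speed equals the squared speed of the curve. A path has zero speed at almost every time it spends at the vertex. The chain rule and Young's inequality therefore give, on $\{r>0\}$,
\[
\partial_iW_i\leq\int\Bigl(\partial_{x_i}\varphi_i+\frac12|\nabla_y\varphi_i|^2\Bigr)d\nu_x+\frac12g_{ii}.
\]
Thus $\dv W\leq H(\cdot,u)+\frac12\tr g$. For $W_0\coloneqq\varphi(\cdot,u)$ we have $\dv W_0=H(\cdot,u)+\frac12|Du|^2$, and so
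\[
2\dv(W-W_0)\leq\tr g-|Du|^2\quad\text{on }\{r>0\}.
\]
Taking $\nu=\delta_u$ identifies the energy density.

In general, $W-W_0$ has bounded support. Integrate the last inequality against a cutoff that vanishes for $r\leq\eps$ and equals one for $r\geq2\eps$. The error is bounded by the integral of $C(1+f^2)/r^2$ over a bounded part of $\{r\leq2\eps\}$, where $f\coloneqq\mk(\nu,\delta_{y_0})\in W^{1,2}_{\mathrm{loc}}$. Since $k\geq3$, Hardy's inequality shows that the error tends to zero with $\eps$. This proves minimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}~\eqref{it:sharp}]
Take $k=6$, $Y=\Sp^5$, $u=\omega$, and
\[
\varphi(x,y)\coloneqq\frac{y+\langle y,\omega\rangle\omega}r\in\R^6\times\{0\}.
\]
At $y=\omega$, the gradient $\nabla_y\varphi_i$ equals $\partial_i\omega$. Moreover,
\[
r^2\dv_x\varphi=3\langle y,\omega\rangle,\qquad r^2\sum_i|\nabla_y\varphi_i|^2=8-3\langle y,\omega\rangle^2.
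\]
Hence $r^2H=\frac{11}2-\frac32(1-\langle y,\omega\rangle)^2$, which is largest at $y=\omega$, and Lemma~\ref{lem:calib} applies. The energy density is $5/r^2$. Consequently $\Theta(\cdot,\rho)$ is bounded below, uniformly in $\rho$, on the tube $\{r<\rho\}$, whose volume in a unit ball is comparable to $\rho^6$.
\end{proof}

\section{Further properties of minimizing sections}\label{sec:further}
We begin with the size of the singular set.

\begin{proof}[Proof of Corollary~\ref{cor:sing}]
If $\Theta(x,r)\geq\theta$, then $\Theta(\cdot,2r)\geq2^{2-n}\theta$ on $B_r(x)$. Apply Theorem~\ref{thm:main}~\eqref{it:volume} on a compact neighborhood of $K$ and take a maximal packing. It follows that, for small $r$, the set $\{x\in K\mid\Theta(x,r)\geq\theta\}$ is covered by at most $C(\En/\theta)^{N_n}r^{6-n}$ balls of radius $2r$. By Lemma~\ref{lem:basic}, $\Theta(x,r)\geq\Theta(x)/2$ for small $r$. This gives the bound on $\mathcal H^{n-6}$.

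Now take $r=2^{-j}$ and $\theta=r^{2\alpha}$. The same covering shows that the set of points with $\Theta(x,2^{-j})\geq2^{-2\alpha j}$ for infinitely many $j$ has dimension at most $n-6+2N_n\alpha$. So outside a set of dimension at most $n-6$, we have $\Theta(x,r)=O(r^{2\alpha})$ for some $\alpha>0$.

Integrating \eqref{eq:lines} over pairs of points in a ball gives the Poincar\'e inequality
\[
\fint_{B_r(x)}\fint_{B_r(x)}\mk(\mu_y,\mu_{y'})^2\leq C\Theta(x,r).
\]
At a point $x$ as above, we can thus choose $\nu_j\in\Pt(Y)$ with $\fint_{B_{2^{-j}}(x)}\mk(\mu,\nu_j)^2=O(2^{-2\alpha j})$. Then $\mk(\nu_j,\nu_{j+1})=O(2^{-\alpha j})$, and the limit of $\nu_j$ is the required measure $\nu$.
\end{proof}

For the exact H\"older exponents, we let the random displacement in Proposition~\ref{prop:var} have different radial and tangential sizes. Given $\alpha\in(0,1)$, write
\[
\beta\coloneqq n-2+2\alpha,\qquad\lambda\coloneqq\alpha(\beta-\alpha),\qquad L\coloneqq\frac{\beta^2}4=\lambda+\frac{(n-2)^2}4.
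\]
The number $\lambda$ increases with $\alpha$. At $\alpha=\alpha_n$ it equals $(13+16\sqrt2)/28$, $2/\sqrt3$ and $3/4$ for $n=3,4,5$ respectively, and in each case
\begin{equation}\label{eq:threshold}
(n-1)(L-n+2)=(2\sqrt\lambda-\sqrt L)^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:holder}~\eqref{it:holder}]
Put $r=|x|$, $\omega=x/r$ and $P\coloneqq I-\omega\otimes\omega$. It suffices to show that
\begin{equation}\label{eq:decay}
\int_{B_1}r^{-\beta}e\leq C\En
\end{equation}
for all $\alpha<\alpha_n$ close to $\alpha_n$. Indeed, the origin is arbitrary, so Morrey's Dirichlet growth theorem then gives a common $\alpha$-H\"older bound for the functions $f_j\circ\mu$ in the proof of Lemma~\ref{lem:lines}, and hence for $\mu$.

We deduce \eqref{eq:decay} from $g\geq0$, \eqref{eq:first} and \eqref{eq:second} alone. On a Euclidean domain these conditions are preserved by mollification, so by Fatou's lemma we may assume $g$ is smooth. Since $\partial_i(SS^T)=M_iS^T+SM_i^T$, we can use \eqref{eq:first} and integrate by parts to write \eqref{eq:second} as
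\begin{equation}\label{eq:curl}
\int\Bigl(\sum_i\langle g,M_iM_i^T\rangle+\sum_{i,j,k}(\partial_kg_{ij}-\partial_jg_{ik})(M_iS^T)_{jk}\Bigr)\geq0.
\end{equation}

Let $\zeta$ be a radial cutoff that equals one on $B_1$ and is supported in $B_2$. For constants $p,\kappa\in\R$, take
\[
\phi\coloneqq\zeta r^{1-\beta/2},\qquad S\coloneqq\phi\,(P+p\,\omega\otimes\omega),\qquad A_\xi\coloneqq\frac{1-\kappa}r(\xi\otimes\omega-\omega\otimes\xi).
\]
The singularity at the origin is harmless: cutting it off at scale $\eps$ produces an error $O(\eps^{n-\beta})$, and $\beta<n$. We compute
\[
M_i=\partial_i\phi\,(P+p\,\omega\otimes\omega)+\frac\phi r\bigl((p-\kappa)P\be_i\otimes\omega-(1-p\kappa)\,\omega\otimes P\be_i\bigr).
\]
Therefore
\[
\sum_iM_iM_i^T=|\nabla\phi|^2(P+p^2\omega\otimes\omega)+\frac{\phi^2}{r^2}\bigl((p-\kappa)^2P+(n-1)(1-p\kappa)^2\omega\otimes\omega\bigr).
\]
The second sum in \eqref{eq:curl} sees only the skew-symmetric part of $M_iS^T$, and by \eqref{eq:first} it equals $(1+p^2-2p\kappa)\phi^2\partial_re/(2r)$.

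Let $\mathcal I$ denote the left side of \eqref{eq:decay}. Taking $X=\zeta^2r^{-\beta}x$ in \eqref{eq:first} gives
\[
\int_{B_1}r^{-\beta}g(\omega,\omega)=\frac\alpha\beta\,\mathcal I+O(\En).
\]
Integration by parts gives $\int\phi^2\partial_re/(2r)=-(1-\alpha)\mathcal I+O(\En)$. Thus \eqref{eq:curl} becomes $\mathcal Q\mathcal I\geq-C\En$, where, with $\gamma\coloneqq\beta-\alpha$,
\begin{align*}
\mathcal Q&=\alpha\Bigl[\bigl(\tfrac\beta2-1\bigr)^2p^2+(n-1)(1-p\kappa)^2\Bigr]+\gamma\Bigl[\bigl(\tfrac\beta2-1\bigr)^2+(p-\kappa)^2\Bigr]-(1-\alpha)\beta(1+p^2-2p\kappa)\\
&=\gamma(L-n+2)+\alpha Lp^2+\bigl(\gamma+(n-1)\alpha p^2\bigr)\kappa^2-4\lambda p\kappa.
\end{align*}

It remains to make $\mathcal Q$ negative. Put $v\coloneqq1+(n-1)\alpha p^2/\gamma$, which can be any number in $[1,\infty)$. Minimizing in $\kappa$ gives
\begin{equation}\label{eq:Q}
\frac{n-1}\gamma\,\mathcal Q=(n-1)(L-n+2)+L(v-1)-4\lambda\Bigl(1-\frac1v\Bigr).
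\end{equation}
For $n=5$, take $v=1$. Then $\mathcal Q<0$ when $L<3$, that is, when $\alpha<\alpha_5$. For $n=3,4$, take $v=2\sqrt{\lambda/L}$, which exceeds one for $\alpha$ near $\alpha_n$. Then \eqref{eq:Q} is the left side of \eqref{eq:threshold} minus the right side. For $n=4$ this difference is $4\sqrt{\lambda L}-2\lambda-4$, which is negative when $3\lambda^2<4$. For $n=3$ it is $4\sqrt{\lambda L}-3\lambda-\frac74$, which is negative when $7\lambda^2-\frac{13}2\lambda-\frac{49}{16}<0$. In both cases the condition is $\alpha<\alpha_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}~\eqref{it:cone}]
Let $\alpha=\alpha_n$ and $\rho^2\coloneqq\lambda/(n-1)$. Let $Y$ be the completion of $(0,\infty)\times\Sp^{n-1}$, with coordinates $(R,\eta)$, under the Riemannian metric $dR^2+\rho^2R^2d\eta^2$. Put $u(x)\coloneqq(r^\alpha,\omega)$. Since $\mk(\delta_{u(x)},\delta_{y_0})=|x|^\alpha$, we need only show that $\delta_u$ is minimizing. We apply Lemma~\ref{lem:calib} with $k=n$.

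Define constants $j_1,j_2$ by
\[
1+j_1=\sqrt{L/\lambda},\qquad L(1-j_2)=(n-1)(1-j_1)-4\rho^2j_1(1-j_1)+2j_1,
\]
and set
\[
z\coloneqq\frac R{r^\alpha},\quad\tau\coloneqq z-1,\quad t\coloneqq1-\langle\eta,\omega\rangle\in[0,2],\quad\ell\coloneqq1-j_1\tau,\quad h\coloneqq1+j_2\tau.
\]
The calibration is
\[
\varphi\coloneqq r^{2\alpha-1}\Bigl(\psi\,\omega+\rho^2z\ell\,(\eta-\langle\eta,\omega\rangle\omega)\Bigr),\qquad\psi\coloneqq\frac\alpha2z^2-\frac\beta4\tau^2-\frac\beta2\rho^2zht.
\]
This is a quadratic polynomial in $R$ whose constant term does not depend on $\eta$, and it satisfies the required regularity and growth bounds. At $(z,t)=(1,0)$ we have $\psi_z=\alpha$ and $\ell=1$, which gives $\nabla_y\varphi_i=\partial_iu$. At the vertex, $H=-Lr^{2\alpha-2}<0$. Elsewhere, with primes denoting derivatives in $z$,
\begin{align*}
r^{2-2\alpha}\dv_x\varphi&=\beta\psi-\alpha z\psi_z-\lambda z\ell(1-t),\\
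r^{2-2\alpha}\sum_i|\nabla_y\varphi_i|^2&=\psi_z^2+\lambda\ell^2+\rho^2t(2-t)\bigl(Lh^2+\rho^2((z\ell)')^2-\ell^2\bigr).
\end{align*}
The terms of $H$ that do not contain $t$ cancel, because $\lambda(z-\ell)^2=L\tau^2$. What remains is $2r^{2-2\alpha}H=\rho^2t\,\Gamma(z,t)$, where
\[
\Gamma=2(n-1)z\ell-4Lzh+2L\tau(zh)'+L\rho^2((zh)')^2t+(2-t)\bigl(Lh^2+\rho^2((z\ell)')^2-\ell^2\bigr).
\]
In particular $H(x,u(x))=0$, and it suffices to prove $\Gamma\leq0$. As $\Gamma$ is affine in $t$, we check $t=0$ and $t=2$.

Both $\Gamma(z,0)$ and $\Gamma(z,2)$ are quadratic polynomials in $\tau$. The constant term of $\frac12\Gamma(z,0)$ is $n-2-L+\rho^2(1-j_1)^2$, which vanishes by \eqref{eq:threshold}. Its linear term vanishes by the choice of $j_2$. Thus
\begin{align*}
\tfrac12\Gamma(z,0)&=\bigl(Lj_2^2+(4\rho^2-1)j_1^2-(n-1)j_1\bigr)\tau^2,\\
\tfrac12\Gamma(z,2)&=(n-1)(1+\tau)(1-j_1\tau)-L\bigl(2+(1+j_2)\tau\bigr)+L\rho^2(1+j_2+2j_2\tau)^2.
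\end{align*}
Substituting the values of $\lambda$ gives the table below. Each decimal is within $10^{-3}$ of the true value, and the last row is exact.
\[
\begin{array}{c|c|c|c|c}
n&j_1&j_2&\frac12\Gamma(z,0)&\frac12\Gamma(z,2)\\[2pt]\hline
3&0.094&-0.172&-0.129\,\tau^2&-0.380+0.000\,\tau-0.074\,\tau^2\\
4&0.366&-0.057&-1.019\,\tau^2&-0.571-0.308\,\tau-1.087\,\tau^2\\
5&1&1/3&-\frac{47}{12}\tau^2&-1-3\tau-\frac{15}4\tau^2
\end{array}
\]
The polynomials in the last column have negative leading coefficient and discriminant below $-0.1$. Hence $\Gamma\leq0$, and Lemma~\ref{lem:calib} completes the proof.
\end{proof}

\end{document}
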